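# Classifying All ℓp Perturbation Types at Once: A Sharp √(3 ln ln d) Threshold for Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Classify Then Predict* (CTP) defends against several perturbation types by predicting the type of an attack and then calling a model that is robust to that type. Maini et al. (2020) give an error bound of 0.01 for this pipeline on one Gaussian task with two attack types. We extend the guarantee to every pair of spherical Gaussian classes of equal variance and every family of $\ell_p$ attacks, including all $p\in[1,\infty]$ at once with unrelated radii. Suppose the attacks leave the class means at least $2\rho$ standard deviations apart in dimension $d$. Then CTP has error at most $(\ln d)^{3/2}e^{-\rho^2/2}$, up to a polynomial in $\rho$, against an adaptive white-box adversary. A worst-case lower bound of the same form holds for all classifiers. Hence the separation that guarantees robustness is $(1+o(1))\sqrt{3\ln\ln d}$, and CTP attains it. On each individual instance, CTP is within polylogarithmic factors of the best possible error.

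## 1. Introduction

Robustness to a single perturbation type is well understood for Gaussian data. Against one symmetric convex perturbation set, the optimal classifier for two balanced classes is linear and its error is known exactly (Bhagoji et al., 2019). Dobriban et al. (2020) treat class imbalance, and Dan et al. (2020) treat estimation from samples. A union of perturbation sets is generally not convex, so these results do not apply to it. Tramèr & Boneh (2019) show that two types can be mutually exclusive, and that defending a union can require a non-linear model. Croce & Hein (2020) certify robustness for all $p\ge1$, but only for balls inside the convex hull of an $\ell_1$ ball and an $\ell_\infty$ ball.

Maini et al. (2020) proposed the two-stage CTP pipeline, and later developed it under the name PROTECTOR (Maini et al., 2022). Their main guarantee, Theorem 2 of the 2020 paper, says that an adversary rarely fools both stages together. It concerns one family of means, the types $\ell_1$ and $\ell_\infty$, and one choice of radii.

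The closest general tool comes from statistics. Goldenshluger et al. (2015) decide among finitely many convex hypotheses by combining pairwise affine tests. For $k$ perturbation types, this idea gives an error of order $k^2$ times a Gaussian tail. That bound becomes vacuous as $k$ grows.

In this work, we remove the dependence on the number of $\ell_p$ types and find what replaces it: a factor $(\ln d)^{3/2}$. We first show that no classifier avoids this factor in the worst case (Theorem 1). We then show that CTP pays no more (Theorem 2). Both statements hold up to a polynomial in the separation.

Iterated logarithms are familiar from maxima of normalized sums (Darling & Erdős, 1956) and from adaptive testing (Spokoiny, 1996). The main new step here is a sharp count of the directions normal to sums of two $\ell_p$ balls. The counting tools that we borrow are credited where they are used.

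## 2. Classification with Arbitrarily Many Perturbations

In this section, we define the problem and state the limit that applies to every classifier. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $\bar\Phi$ for the standard normal tail, and use $c\,e^{-s^2/2}/(1+s)\le\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$.

### 2.1. Problem Setting

For an arbitrary known $\mu\in\mathbb R^d$ with $d\ge2$, the data are
$$y\overset{u.a.r}{\sim}\{-1,+1\},\qquad x\sim\mathcal N(y\mu,\sigma^2I_d).$$
The task of Maini et al. (2020) is the case $\mu=(\alpha,\alpha/\sqrt n,\dots,\alpha/\sqrt n)$ with $d=n+1$. Outside Section 4 we rescale so that $\sigma=1$.

### 2.2. Perturbation Types

Let $\mathcal S\subseteq[1,\infty]$ be any non-empty set, with a radius $\epsilon_p>0$ for each $p\in\mathcal S$. Define
$$\Delta_p=\{\delta:\|\delta\|_p\le\epsilon_p\},\qquad \Delta_{\mathcal S}=\bigcup_{p\in\mathcal S}\Delta_p,\qquad h_p(w)=\max_{\delta\in\Delta_p}w^\top\delta=\epsilon_p\|w\|_{p^*},$$
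where $p^*$ is the dual exponent. The adversary knows the classifier, the input and the label. The error of a Borel classifier $f$ is
$$P_e(f)=\mathbb P[\exists\,\delta\in\Delta_{\mathcal S}:f(x+\delta)\ne y],$$
read as an outer probability if necessary.

We call an instance **$\rho$-separated** if
$$\|2\mu-\delta-\delta'\|_2\ge2\rho\qquad\text{for all }\delta,\delta'\in\Delta_{\mathcal S}.$$
Separation is necessary for robustness. Shifting the two classes by fixed vectors $-\delta$ and $\delta'$ leaves an ordinary Gaussian testing problem. So if $\rho_0$ is the largest separation of an instance, then
$$P_e(f)\ge\bar\Phi(\rho_0)\qquad\text{for every }f.\tag{1}$$

### 2.3. Separated classes can still be confused

For a single type, (1) is attained. For many types it can be far from the truth. Put
$$Z(d,\rho)=(\ln d)^{3/2}\,e^{-\rho^2/2}.$$

**Theorem 1 (Cost of many perturbation types).** *For all $d$ above an absolute constant and all $\rho>0$, there is a $\rho$-separated instance in $\mathbb R^d$, with $\mathcal S$ finite, on which every classifier satisfies*
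$$P_e(f)\ge c\,(1+\rho)^{-5}\min\{1,Z(d,\rho)\}.$$
*If $\rho^2\le(3-\kappa)\ln\ln d$ for a fixed $\kappa>0$, then every classifier has $P_e(f)\ge\frac12-o(1)$ on this instance as $d\to\infty$.*

The proof uses two groups of features. Varying $p$ below 2 gives about $\sqrt{\ln d}$ nearly orthogonal ways to attack the strong features. Varying $p$ above 2 gives about $\ln d$ ways to attack the weak features. After seeing the noise, the adversary uses one attack of each kind, one for each class. Appendix A contains the full proof.

## 3. Classifying the Perturbation

We now construct a pipeline that meets this limit. As in the proof of Theorem 2 of Maini et al. (2020), the first stage selects a single second-stage model.

### 3.1. The Pipeline

Fix a $\rho$-separated instance with $\rho>0$.

**The models $M_p$.** Let $w_{pp}$ be the unit vector pointing to $\mu$ from its nearest point in $\Delta_p$, and let $M_p(x)=\operatorname{sgn}(w_{pp}^\top x)$. This is an optimal classifier against $\Delta_p$ alone (Bhagoji et al., 2019, Theorem 2). It does not depend on the other types.

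**The attack classifier $C_{adv}$.** For $p\ne q$, choose $\theta\ge1$ so that $2\mu$ is at distance exactly $2\rho$ from $\theta(\Delta_p+\Delta_q)$. This is possible by continuity. Let $w_{pq}=w_{qp}$ be the unit vector pointing to $2\mu$ from the nearest point of that set. The nearest point maximizes the inner product with $w_{pq}$ over the set. Therefore, for all $p,q\in\mathcal S$, including $p=q$,
$$2w_{pq}^\top\mu-h_p(w_{pq})-h_q(w_{pq})\ge2\rho.\tag{2}$$
These are pairwise affine tests of the kind used by Goldenshluger et al. (2015). Say that type $p$ *explains* $x$ with label $y$ if
$$\inf_{q\in\mathcal S}\big[w_{pq}^\top(yx-\mu)+h_p(w_{pq})\big]>-\rho.\tag{3}$$

The left side of (3) is Lipschitz in $x$, so the inputs that $p$ explains with some label form an open set. Countably many of these sets cover their union. Fix a list of the corresponding types. Then $C_{adv}(x)$ is the first listed type that explains $x$, or a default type if there is none.

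**The pipeline $f$.** The prediction is $f(x)=M_{C_{adv}(x)}(x)$.

### 3.2. Adversarial Trade-off

**Theorem 2 (Adversarial trade-off for all $\ell_p$ types).** *For every $\rho$-separated instance with $\rho>0$, whatever the mean, the set of types and the radii,*
$$P_e(f)\le C\,(1+\rho)^{30}\,Z(d,\rho).$$
*In particular, $P_e(f)\to0$ as $d\to\infty$ if $\rho^2\ge(3+\kappa)\ln\ln d$ for a fixed $\kappa>0$. If $|\mathcal S|=k$ is finite, then also $P_e(f)\le\binom{k+1}{2}\bar\Phi(\rho)$.*

The adversary may well fool $C_{adv}$. However, unless the noise is large in some direction $w_{pq}$, every type that explains the attacked input has a model that labels it correctly. The bound for finite $k$ follows at once, and is the standard pairwise argument. The main work is to show that the whole family $\{w_{pq}\}$ contains only about $(\ln d)^{3/2}$ distinguishable directions. Appendix B contains the full proof.

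## 4. Comparison with Earlier Guarantees

**Against the best classifier.** Let $P^*<1/2$ be the infimum of $P_e$ over all classifiers on a given instance, and define $\rho$ by $\bar\Phi(\rho)=P^*$. By (1), the instance is $\rho$-separated. Theorem 2 and the bounds on $\bar\Phi$ give
$$P_e(f)\le C\,(\ln d)^{3/2}\,\ln^{16}(e/P^*)\;P^*.$$

**On the original task.** Take the mean of Maini et al. (2020), with their assumptions $\alpha\ge10\sigma$ and $n\ge100$. Let $\epsilon_1=\epsilon$ and $\epsilon_\infty=\epsilon/\sqrt n$. The vector $w=(1,0.9/\sqrt n,\dots,0.9/\sqrt n)$ has $w^\top\mu=1.9\alpha$, $\|w\|_2^2=1.81$ and $h_1(w),h_\infty(w)\le\epsilon$. So the separation is at least $(1.9\alpha-\epsilon)/(\sqrt{1.81}\,\sigma)$.

At their radius $\epsilon=\alpha+2\sigma$, the error is at most $3\bar\Phi(5.2)<3\cdot10^{-7}$, compared with their 0.01. It stays below 0.01 up to $\epsilon=1.9\alpha-4\sigma$. These two numbers use only the elementary bound for finite $k$.

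| Guarantee | Mean | Types | Error |
|---|---|---|---|
| Bhagoji et al. (2019) | any | one | $\bar\Phi(\rho)$ |
| Maini et al. (2020) | two-level | $\ell_1,\ell_\infty$, fixed radii | $<0.01$ |
| Pairwise tests, after Goldenshluger et al. (2015) | any | $k<\infty$ | $O(k^2)\,\bar\Phi(\rho)$ |
| Theorems 1 and 2 (worst case) | any | any subset of $[1,\infty]$ | $\min\{1,Z(d,\rho)\}$, up to $\mathrm{poly}(\rho)$ |

## 5. Conclusion

On spherical Gaussian data, routing among single-type models attains the optimal worst-case separation threshold $\sqrt{3\ln\ln d}$ against all $\ell_p$ attacks together. The exponent $3/2$ and the constant 3 are sharp. The powers of $1+\rho$ in the two theorems do not match, and we have not optimized them or the absolute constants. The analysis assumes known parameters, and learning the attack classifier from samples remains open.

## A. Cost of many perturbation types (Theorem 1)

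We build the features in Appendix A.1 and choose the radii in Appendix A.2. We verify separation in Appendix A.3 and bound the error in Appendix A.4.

If $\rho>\ln d$, take a single $\ell_2$ ball and $\|\mu\|_2=\rho+\epsilon_2$. Then (1) gives $P_e\ge\bar\Phi(\rho)\ge c\rho^{-5/2}Z(d,\rho)$. From now on assume $\rho\le\ln d$, take $d$ large, and set
$$D=\lfloor d^{1/68}\rfloor,\qquad L=D^7,\qquad N=D^{66},\qquad T=\lceil(\ln d)^7\rceil.$$

### A.1. Two Groups of Features

Group $r\in\{1,2\}$ consists of a vector $a_r$ with $k_r$ constant blocks, together with $k_r$ exponents. Powers of vectors are taken entrywise.

**Strong features.** Let $k=k_1=\lfloor\sqrt{\ln D/(2\ln T)}\rfloor$. Block $j\le k$ of $a_1$ has $T^{k^2-j^2}$ entries equal to $T^{2jk}$. The exponents are $p_i=1+i/(2k)\in(1,3/2]$ for $1\le i\le k$. The squared Euclidean norm of $a_1^{p_i-1}$ on block $j$ is proportional to $T^{-(i-j)^2}$.

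**Weak features.** Let $k=k_2=\lfloor\ln D/(3\ln T)\rfloor$. Block $j\le k$ of $a_2$ has $T^{2j}$ entries equal to $T^{1-4^{j-k-1}}$. The exponents are $q_i=1+4^{k+1-i}/2\in[3,D]$ for $1\le i\le k$. The squared norm of $a_2^{q_i-1}$ on block $j$ is proportional to $T^{2j-4^{j-i}}$. The function $j\mapsto2j-4^{j-i}$ is concave and drops by at least 1 on each side of $j=i$. Hence it lies at least $|i-j|$ below its value at $i$.

Both vectors have dimension at most $D$ and entries in $[1,D]$. Let $u_{r,i}$ be the $i$-th of the above powers, normalized to unit length. Let $e_{r,i}$ be the normalized indicator of block $i$. At most $2/(T-1)$ of the squared norm of $u_{r,i}$ lies outside block $i$, so
$$\|u_{r,i}-e_{r,i}\|_2^2\le4/(T-1).\tag{4}$$

### A.2. Perturbation Size

Put $c_r=\sqrt{r/3}$ and $t_r=2c_r\rho+1/D$. Fix a group $r$ and one of its exponents $p$, with unit vector $u$. Write $b=La_r$ and $\nabla=(b/\|b\|_p)^{p-1}$. Then $\|\nabla\|_{p^*}=1$, $u=\nabla/\|\nabla\|_2$ and $D^{-1/2}\le\|\nabla\|_2\le D^{1/2}$. Define
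$$\bar\epsilon_p=\|b\|_p-t_r\|\nabla\|_2\in(0,D^9],\qquad\text{so that}\qquad\bar\epsilon_p\|u\|_{p^*}=u^\top b-t_r.\tag{5}$$

The ball of this radius is almost flat near $b$, in the following sense:
$$\|\xi\|_\infty\le2D\ \text{ and }\ u^\top\xi\ge t_r+1/D\quad\Longrightarrow\quad\|b-\xi\|_p\le\bar\epsilon_p.\tag{6}$$
To see this, note that $|\xi_j/b_j|\le\theta:=2D^{-6}$ and $p\theta\le1$. Hence
$$(1-\xi_j/b_j)^p\le e^{-p\xi_j/b_j}\le1-p\xi_j/b_j+p^2\theta^2.$$
Multiply by $b_j^p$, sum over $j$, and use $(1+s)^{1/p}\le1+s/p$. This gives
$$\|b-\xi\|_p\le\|b\|_p-\nabla^\top\xi+p\theta^2\|b\|_p.$$
The last term is at most $4D^{-2}\le\|\nabla\|_2/D$, which proves (6).

Let $J$ repeat each coordinate $N$ times and divide by $\sqrt N$, so that $\|Jz\|_p=N^{1/p-1/2}\|z\|_p$. Since $D+DN\le d$, we can pad with zeros and define the instance by
$$2\mu=(La_1,\ LJa_2,\ 0),\qquad\epsilon_{p_i}=\bar\epsilon_{p_i},\qquad\epsilon_{q_i}=N^{1/q_i-1/2}\,\bar\epsilon_{q_i}.$$

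### A.3. Separation

Take $p=p_i$ and $q=q_j$, with the unit vectors $u=(u_{1,i},0,0)$ and $u'=(0,Ju_{2,j},0)$. By (5),
$$h_p(u)=2\mu^\top u-t_1,\qquad h_q(u')=2\mu^\top u'-t_2.$$
Each type has little effect on the other group. Indeed, $p^*\ge3$ and $q\ge3$ give
$$h_p(u')\le D^9N^{-1/6}\le1/D,\qquad h_q(u)\le D^9N^{-1/6}\sqrt D\le1/D.$$

**Types from different groups.** The unit vector $w=c_1u+c_2u'$ satisfies
$$2\mu^\top w-h_p(w)-h_q(w)\ge c_1t_1+c_2t_2-(c_1+c_2)/D=2\rho.$$

**Types from the same group.** Use a vector $u$ or $u'$ from the other group. The corresponding expression is at least $L-2/D\ge2\rho$.

So the instance is $\rho$-separated.

### A.4. Calculating a bound on the error

Let $g\sim\mathcal N(0,I_d)$. Let $g_1$ be its part in the first group, and let $g_2$ be $J^\top$ applied to its part in the second group. These are independent standard Gaussian vectors, and $\Pi g=(g_1,Jg_2,0)$ is an orthogonal projection of $g$. Hence
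$$x^+=\mu-g\qquad\text{and}\qquad x^-=-\mu-(g-2\Pi g)$$
have the two class distributions.

Let $E_r$ be the event that $\|g_r\|_\infty\le D$ and $\max_iu_{r,i}^\top g_r\ge c_r\rho+1/D$. On $E_1\cap E_2$, apply (6) with $\xi=2g_r$ in each group. It shows that $x^+-x^-=2\mu-2\Pi g=\delta+\delta'$ for some $\delta,\delta'\in\Delta_{\mathcal S}$. Both inputs can then be moved to the point $x^+-\delta=x^-+\delta'$, and any classifier fails on one of them. Thus
$$P_e(f)\ge\tfrac12\,\mathbb P[E_1]\,\mathbb P[E_2].$$

By (4) and a union bound, the following hold outside an event of probability $e^{-(\ln d)^4}$: $\|g_r\|_\infty\le D$, and $|(u_{r,i}-e_{r,i})^\top g_r|\le1/\ln d$ for all $i$. The variables $e_{r,i}^\top g_r$ are independent standard normals. Put $s_r=c_r\rho+2/\ln d$. Since $\bar\Phi(s_r)\ge e^{-(\ln d)^2}$, the exceptional event is negligible, and
$$\mathbb P[E_r]\ge(1-o(1))\big(1-e^{-k_r\bar\Phi(s_r)}\big).$$
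Moreover, $k_r\ge c(\ln d/\ln\ln d)^{r/2}$ and $\rho\le\ln d$, so
$$k_r\bar\Phi(s_r)\ge\frac{c\,Z(d,\rho)^{r/3}}{(1+\rho)(\ln\ln d)^{r/2}}.$$

If $\rho^2\le(3-\kappa)\ln\ln d$, this tends to infinity for both $r$. That proves the second claim, and also the first claim when $\rho^2\le\ln\ln d$. If $\rho^2>\ln\ln d$, it gives $\mathbb P[E_r]\ge c(1+\rho)^{-1-r}\min\{1,Z\}^{r/3}$. Multiplying the bounds for $r=1,2$ completes the proof of Theorem 1. ∎

## B. Robustness of the pipeline (Theorem 2)

Appendix B.1 reduces the error to a Gaussian supremum over the directions $w_{pq}$. Appendices B.2 and B.3 represent these directions as sets, and reduce counting them to counting the pairs of points that they cover. Appendices B.4 and B.5 bound the covered pairs, which is where the exponent $3/2$ arises. Appendix B.6 combines the results.

### B.1. Trade-off between attacking $M_p$ and $C_{adv}$

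Write $x=y(\mu-g)$ with $g\sim\mathcal N(0,I_d)$, and suppose that $\sup_{p,q}w_{pq}^\top g<\rho$. Let $\tilde x=x+\delta$, where $\delta\in\Delta_p$ and $p$ are arbitrary.

Since $y\tilde x-\mu=y\delta-g$, type $p$ explains $\tilde x$ with label $y$. So $q=C_{adv}(\tilde x)$ also explains $\tilde x$, with some label $y'$. If $y'=-y$, adding the two instances of (3) at $w_{pq}$ gives
$$-2w_{pq}^\top\mu+h_p(w_{pq})+h_q(w_{pq})>-2\rho,$$
which contradicts (2). Hence $y'=y$. Now (3) and (2) at $w_{qq}$ give
$$y\,w_{qq}^\top\tilde x>w_{qq}^\top\mu-h_q(w_{qq})-\rho\ge0.$$
Thus $M_q$ is correct, whether or not $q=p$. We conclude that
$$P_e(f)\le\mathbb P\Big[\sup_{p,q}w_{pq}^\top g\ge\rho\Big].\tag{7}$$
A union bound proves the claim for finite $\mathcal S$.

### B.2. The separating directions

After a signed permutation of the coordinates, $m=\mu/\rho$ satisfies $m_1\ge\dots\ge m_d\ge0$. For $1<p<\infty$, the maximizer of $w^\top s$ over an $\ell_p$ ball has $s_j=A\operatorname{sgn}(w_j)|w_j|^{1/(p-1)}$ for some $A>0$. So for distinct $p,q\in(1,\infty)$, the vector $w=w_{pq}$ is non-negative and solves
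$$w_j+Aw_j^{1/(p-1)}+Bw_j^{1/(q-1)}=m_j.$$
Similarly, $w_{pp}$ solves $Bw_j+Aw_j^{1/(p-1)}=m_j$.

A ball with exponent 1 or $\infty$ is a Hausdorff limit of larger balls with exponents in $(1,\infty)$. Along such a sequence the nearest points converge, and the distances do not exceed the limiting distance. In all cases $w_j=0$ when $m_j=0$. We delete such coordinates, which can only decrease $d$.

It follows that every $w_{pq}$ lies in the closure of $\mathcal W_0\cup\mathcal W_1$. Here, for $\chi\in\{0,1\}$, the set $\mathcal W_\chi$ consists of the positive vectors with $\|w\|_2\le1$ such that $v_j=\ln w_j$ satisfies
$$F(v_j)=m_j\ \text{ for all }j,\qquad F(v)=\underbrace{\chi e^v+Be^{\beta v}}_{G(v)}+Ae^{\gamma v},\tag{8}$$
for some $A,B>0$ and $0<\beta\le\gamma$. Such a vector is non-increasing, so $w_j^2\le1/j$.

**Directions as sets.** Let $K=4+\ln d$ and
$$\Omega=\{(j,z):1\le j\le d,\ 0<z\le1/j\}.$$
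We call $j$ the *column* of $(j,z)$ and put Lebesgue measure on each column, so $|\Omega|\le K$. Order $\Omega$ by decreasing $j$, and by increasing $z$ within a column. Denote this order by $\prec$. For $w\ge0$ let
$$[w]=\{(j,z)\in\Omega:z\le w_j^2\}.$$
For $w,w'\in\mathcal W_\chi$,
$$|[w]|\le1,\qquad|[w]\,\triangle\,[w']|=\sum_j|w_j^2-w_j'^2|\ge\|w-w'\|_2^2.\tag{9}$$

An *$s$-alternation* of two sets $E,E'$ is an increasing sequence of $s$ points lying alternately in $E\setminus E'$ and $E'\setminus E$. A family has no $s$-alternation if no two of its members have one.

**Lemma 1.** *Let $F,\hat F$ be continuous, strictly increasing and unbounded above. Let $w_j=\exp F^{-1}(m_j)$, with $w_j=0$ if $m_j\le\inf F$, and define $\hat w$ likewise. If $\hat F-F$ is a linear combination of $k$ real exponentials, then $[w]$ and $[\hat w]$ have no $(k+1)$-alternation.*

*Proof.* If $w_j\ne\hat w_j$, then $w_j-\hat w_j$ has the sign of $\hat F-F$ at $\ln\max(w_j,\hat w_j)$. This point is monotone in $j$. So a $(k+1)$-alternation gives $k$ zeros of the non-zero function $\hat F-F$. By Rolle's theorem and induction, a non-zero combination of $k$ exponentials has at most $k-1$ real zeros. ∎

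In particular, the sets $[w]$ with $w\in\mathcal W_\chi$ have no 5-alternation, because the term $\chi e^v$ cancels.

### B.3. Counting sets through pairs

A pair $\omega\prec\omega'$ is *covered* by a family if some member contains both points. Families without a 4-alternation are the ABAB-free hypergraphs of Ackerman et al. (2019). The next proof uses the sampling method of Clarkson & Shor (1989), and follows the count of pseudo-disk hyperedges by Buzaglo et al. (2013).

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of $n$ ordered points, each of size at most $t$, where $t\ge2$.*

*(a) If $\mathcal F$ has no 4-alternation, it covers at most $6tn$ pairs.*

*(b) If $\mathcal F$ has no 5-alternation and covers $P$ pairs, then $|\mathcal F|\le1+n+Ct^2P$.*

*(c) Consider finitely many subsets of $\Omega$ with no 4-alternation, each a finite union of intervals of total measure at most $t$. The pairs that they cover have measure at most $6tK$.*

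*Proof.* (a) Keep each point independently with probability $1/t$. A covered pair is exactly the trace of some member on the kept points with probability at least $t^{-2}(1-1/t)^{t-2}\ge t^{-2}/e$. Two-point traces do not cross. So they form an outerplanar graph, which has at most twice as many edges as vertices. Taking expectations bounds the number of covered pairs by $2etn$.

(b) First suppose that there is no 4-alternation. By (a) applied to every subset of the points, the graph of covered pairs is $12t$-degenerate. It therefore has at most $Ct^2n$ non-empty cliques of size at most 3. Every non-empty shattered set is such a clique, since shattering four points would give a 4-alternation. A finite family has at most as many members as it has shattered sets (Pajor, 1985). So the family has at most $1+Ct^2n$ members.

In the general case, fix a point $\omega$. Let $\mathcal F_\omega$ consist of the sets $E$ of predecessors of $\omega$ such that both $E$ and $E\cup\{\omega\}$ are traces of $\mathcal F$ on $\{\omega':\omega'\preceq\omega\}$. Revealing the points in order gives $|\mathcal F|\le1+\sum_\omega|\mathcal F_\omega|$.

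A 4-alternation in $\mathcal F_\omega$ would extend through $\omega$ to a 5-alternation in $\mathcal F$. Also, members of $\mathcal F_\omega$ use only the $n_\omega$ predecessors that form a covered pair with $\omega$. Hence $|\mathcal F_\omega|\le1+Ct^2n_\omega$. Finally, $\sum_\omega n_\omega=P$.

(c) Apply (a) to a grid of spacing $1/n$ in each column, divide by $n^2$, and let $n\to\infty$. ∎

### B.4. Directions with a common anchor

The next lemma saves a factor of about $\sqrt K$ over the trivial bound $K$. The square root is the one that arises when a convex curve is approximated by tangents (Dudley, 1974).

**Lemma 3.** *Fix $\Lambda\ge1$, an integer $l$, a set $I\subseteq\{1,\dots,l\}$, and numbers $u_j\in[-\infty,\infty)$ for $j\in I$. Consider finitely many vectors $(w_j)_{j\in I}$ with $\sum_jw_j^2\le1$. Suppose that each has the form*
$$w_j=e^{v+x_j},\qquad e^{2v}\le1/l,\qquad0\le x_j\le K,\qquad U(x_j)=u_j.$$
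*Here $v$ and $U$ may depend on the vector, $U(0)=U(0+)=-\infty$, and on $(0,K]$ the function $U$ is $C^2$ with*
$$1/x\le U'(x)\le K+1/x,\qquad U''(x)\le\Lambda/x^2.$$
*Then $\sum_{j\in I}\max_ww_j^2\le C\Lambda\sqrt K\ln K$.*

*Proof.* For each vector define the height $H(x)=v+x+\frac12\ln l\le x$, so that $w_j^2=e^{2H(x_j)}/l$. Regard $\xi=\max(H,0)^{\Lambda+1}$ as a function of $u=U(x)$. Its derivative is $(\Lambda+1)\max(H,0)^\Lambda/U'(x)$. Where $H>0$, the logarithmic derivative of this expression in $x$ is
$$\Lambda/H-U''/U'\ge\Lambda/x-\Lambda/x=0.$$
So every $\xi$ is convex in $u$, on an interval containing all the finite $u_j$.

Columns whose largest height is at most 1 contribute at most $e^2$ in total. For each other column $j$, choose a vector of largest height there, making the same choice for equal values of $u_j$. Let $\xi_j$ be its function, and put
$$a_j=\xi_j(u_j)\in[1,K^{\Lambda+1}],\qquad b_j=\xi_j'(u_j)\in(\Lambda+1)\big[(K+1)^{-1},K^{\Lambda+1}\big].$$
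If $u_j<u_{j'}$, convexity and maximality give
$$b_j(u_{j'}-u_j)\le a_{j'}-a_j\le b_{j'}(u_{j'}-u_j).\tag{10}$$
Thus $a_j$ and $b_j$ are both non-decreasing in $u_j$. Group the columns by the label $(\lfloor\sqrt K\ln a_j\rfloor,\lfloor\sqrt K\ln b_j\rfloor)$. By monotonicity there are at most $C\Lambda\sqrt K\ln K$ groups.

Let $j$ have the smallest $u_j$ in its group, and let $j'$ be in the same group. The tangent to $\xi_j$ at $u_j$, together with (10), gives
$$a_{j'}-\xi_j(u_{j'})\le\Big(1-\frac{b_j}{b_{j'}}\Big)(a_{j'}-a_j)\le\frac{a_{j'}}K.$$
So at column $j'$, the vector chosen for $j$ has at least $1-1/K$ times the largest height. Heights are at most $K$, so it is within 1 of the largest height. This one vector has squared norm at most 1, so the whole group contributes at most $e^2$. ∎

### B.5. The measure of covered pairs

**Proposition 4.** *For any finite subset of $\mathcal W_\chi$, the pairs covered by its sets $[w]$ have measure at most $CK^{3/2}\ln^3K$.*

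*Proof.* We first treat vectors for which $\chi=0$ or $\gamma\ge1$, so that $\gamma$ is the largest exponent in (8). This part uses only (8), $\sum_jw_j^2\le1$ and $w_j^2\le1/j$. It therefore also applies to vectors defined only on a range $j_*<j\le d$, with $\Omega$ restricted to those columns.

The ratio
$$R(v)=Ae^{\gamma v}/G'(v)$$
is non-decreasing. Call column $j$ *late* for $w$ if $R(v_j)>1$. Steps 1 and 2 show that the points which follow a late column lie in a small set. Step 3 uses this to count pairs, and Step 4 treats the remaining vectors.

**Step 1: $\gamma\le K$.** Fix $l$. Let $V_l$ be the union of the parts of $[w]$ in columns $j\le l$, over those $w$ for which $\gamma\le K$, column $l$ is late, and $v_l\ge-K/2$. We claim that
$$|V_l|\le C\sqrt K\ln^3K.\tag{11}$$

We apply Lemma 3 with $v=v_l$, $x_j=v_j-v_l$, $u_j=\ln(m_j-m_l)$ and
$$U(x)=\ln\big(F(v_l+x)-F(v_l)\big)=\ln\sum_\nu c_\nu\psi_\nu(x),\qquad\psi_\nu(x)=\int_0^xe^{\nu s}\,ds.$$
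The sum runs over the at most three terms of $F$. For each term, $\nu$ is its exponent and $c_\nu$ is its derivative at $v_l$.

Put $\lambda_\nu=(\ln\psi_\nu)'=\nu/(1-e^{-\nu x})$, which decreases in $x$. The function $s/(1-e^{-s})$ tends to 1 at $s=0$ and has derivative in $[0,1]$. Hence
$$1/x\le\lambda_\nu\le\nu+1/x,\qquad0\le\lambda_\gamma-\lambda_\nu\le\gamma-\nu.$$
With probability weights $\pi_\nu\propto c_\nu\psi_\nu(x)$, we have $U'=\sum_\nu\pi_\nu\lambda_\nu$. This gives the required bounds on $U'$. Also,
$$U''=\sum_\nu\pi_\nu\lambda_\nu'+\operatorname{Var}_\pi(\lambda)\le\sum_{\nu<\gamma}\pi_\nu(\gamma-\nu)^2.$$

Fix a term with $\nu<\gamma$, and let $s=(\gamma-\nu)x$. Since $l$ is late, $c_\gamma>\gamma G'(v_l)\ge\gamma c_\nu$. The derivative $\partial_\nu\ln\psi_\nu(x)$ is the mean of an increasing density on $[0,x]$, so it is at least $x/2$. Thus $\psi_\gamma/\psi_\nu\ge e^{s/2}$, and
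$$\pi_\nu\le e^{-s/2}/\gamma\le Ke^{-s/2}/s.$$
Considering $s\le4\ln K$ and $s>4\ln K$ separately gives
$$\pi_\nu s^2\le\min\{s^2,Kse^{-s/2}\}\le16\ln^2K.$$
So $U''\le32\ln^2K/x^2$, and Lemma 3 proves (11).

**Step 2: $\gamma>K$.** Fix $i>l$. Let $V_{i,l}$ be the union of the parts of $[w]$ in columns $j\le l$, over those $w$ for which $\gamma>K$, column $l$ is late, and $-K/2\le v_i\le v_l-1$. We claim that
$$|V_{i,l}|\le C\sqrt K\ln K.\tag{12}$$

For $j\le l$, convexity of $G$ and lateness give $0\le G(v_j)-G(v_i)\le KG'(v_j)\le KAe^{\gamma v_j}$. Since $e^\gamma\ge K+1$ and $v_j\ge v_i+1$,
$$Ae^{\gamma(v_j-1)}\le m_j-m_i\le Ae^{\gamma(v_j+1)}.$$
Define $\tilde v_j$ by $Ae^{\gamma(\tilde v_j+1)}=m_j-m_i$, so that $v_j-2\le\tilde v_j\le v_j$. The vectors $(e^{\tilde v_j})_{j\le l}$ satisfy Lemma 3 with $\Lambda=1$ and
$$v=\tilde v_l,\qquad x_j=\tilde v_j-\tilde v_l\in[0,K],\qquad U(x)=\ln(\gamma x),\qquad u_j=\ln\ln\frac{m_j-m_i}{m_l-m_i}.$$
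As $w_j^2\le e^4e^{2\tilde v_j}$, this proves (12).

**Step 3: Counting the pairs.** The points $(j,z)$ with $z\le1/d$ have measure at most 1, so the pairs involving them have measure at most $K$. Consider any other pair $\omega\prec\omega'$ in a set $[w]$. Let $i$ be the column of $\omega$. Then $v_i\ge-K/2$.

Define $w^G$ by $G(\ln w_j^G)=m_j$, so that $w^G\ge w$. If $j$ is not late, then $G(v_j+1)\ge G(v_j)+G'(v_j)\ge m_j$, so $w_j^G\le ew_j$. The part of $[w^G]$ in non-late columns therefore has measure at most $e^2<8$.

Let $T_w$ be the initial segment of $[w^G]$ of measure 9, or all of $[w^G]$ if its measure is at most 9. By Lemma 1, the sets $[w^G]$ have no 3-alternation. In an alternation of two sets $T_w$, only the last point can lie beyond the earlier cut. So the sets $T_w$ have no 4-alternation. By Lemma 2(c), the set $\mathcal P$ of pairs that they cover has measure at most $CK$.

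There are four cases.

*Case 1: $\omega'\in T_w$.* Then $(\omega,\omega')\in\mathcal P$. These pairs have measure at most $CK$.

*Case 2: $\gamma\le K$ and $i$ is late.* Then $\omega'\in V_i$. By (11), these pairs have measure at most $CK^{3/2}\ln^3K$.

*Case 3: $\gamma>K$ and $R(v_i+1)>1$.* Let $\tilde F(v)=G(v_i)+Ae^{\gamma v}$, and let $\tilde w$ be its vector as in Lemma 1. We have $\tilde F\le F$ above $v_i$ and $\tilde F\ge F$ below $v_i$. So $\tilde w_j\ge w_j$ for $j\le i$, and $\tilde w_j\le w_j$ for $j\ge i$. In particular, $[\tilde w]$ contains $\omega$ and $\omega'$.

For $j\le i$, put $v=\max(v_j,v_i+1)\le v_j+1$. Since $R(v)>1$ and $v-v_i\le K$,
$$m_j\le F(v)\le G(v_i)+(K+1)Ae^{\gamma v}\le\tilde F(v+1).$$
Thus $\tilde w\le e^2w$ in every column, and $|[\tilde w]|\le e^4$. The difference of two functions $\tilde F$ is a combination of three exponentials, one of them constant. So the finitely many sets $[\tilde w]$ have no 4-alternation. By Lemma 2(c), these pairs have measure at most $CK$.

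*Case 4: none of the above.* Then $i$ is not late. Also, $T_w$ has measure 9 and precedes $\omega'$. So the points $\zeta\in T_w$ in late columns have measure at least 1.

Take any such $\zeta$, in column $l$. Then $\omega\prec\zeta\prec\omega'$, so $(\omega,\zeta)\in\mathcal P$. If $\gamma\le K$, then $\omega'\in V_l$. If $\gamma>K$, then $R(v_i+1)\le1<R(v_l)$, so $v_l>v_i+1$ and $\omega'\in V_{i,l}$. Integrating over $\zeta$ and using (11) and (12), these pairs have measure at most
$$\iint_{\mathcal P}\big(|V_l|+|V_{i,l}|\big)\,d\omega\,d\zeta\le CK\cdot\sqrt K\ln^3K,$$
where $i$ and $l$ denote the columns of $\omega$ and $\zeta$.

**Step 4: $\chi=1$ and $\gamma<1$.** Put $F_0(v)=F(v)-e^v$. Let $j_*$ be the largest $j$ with $\sum_{l\le j}(m_l-m_j)^2\le4$. It does not depend on $w$.

For $j\le j_*$, equation (8) gives
$$w_j\le w_{j_*}+m_j-m_{j_*}\le j_*^{-1/2}+m_j-m_{j_*}.$$
The right side is a fixed vector of norm at most 3. So covered pairs with a point in these columns have measure at most $9K$.

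Suppose that $e^{v_j}\ge F_0'(v_j)$ for some $j$. The exponents of $F_0$ are below 1, so $F'(v)\le2e^v$ for all $v\ge v_j$. Hence $m_l-m_j\le2w_l$ for $l\le j$, which forces $j\le j_*$.

For $j>j_*$ we therefore have $F_0(v_j)\le m_j\le F_0(v_j)+F_0'(v_j)\le F_0(v_j+1)$. Define $\hat w_j$ on this range by $F_0(\ln\hat w_j+1)=m_j$. Then $w_j/e\le\hat w_j\le w_j$, and $\hat w$ satisfies (8) with $\chi=0$. Steps 1–3 apply to the vectors $\hat w$. The map $(j,z)\mapsto(j,z/e^2)$ sends this part of $[w]$ into $[\hat w]$, so the bound on pairs transfers with a factor $e^4$. ∎

### B.6. Calculating a bound on the error

**Covering numbers.** We use the random sampling argument of Dudley (1978), in the form suited to sets of small measure (compare Dutta et al., 2016).

Let $0<\eta\le1$, and take $N$ vectors of $\mathcal W_\chi$ at pairwise distance at least $\eta$. Sample a Poisson process on $\Omega$ with intensity $\tau=\eta^{-2}\ln(4N^2)$. By (9), two of the $N$ sets have the same trace with probability at most $\frac12N^2e^{-\tau\eta^2}=\frac18$. By Markov's inequality and Proposition 4, each of the following fails with probability at most $1/4$:

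- the sample has at most $4\tau K$ points;
- the average size of the traces is at most $4\tau$;
- the traces cover at most $C\tau^2K^{3/2}\ln^3K$ pairs.

Fix a sample with distinct traces and all three properties. At least $N/2$ traces have size at most $8\tau$, and they have no 5-alternation. Lemma 2(b) gives $N\le C\tau^4K^{3/2}\ln^3K$. This implies $\ln N\le C\ln(K/\eta)$, and hence
$$N\le CK^{3/2}\eta^{-8}\ln^7(K/\eta).\tag{13}$$
A maximal $\eta$-separated set is an $\eta$-net, so (13) also bounds the covering number of $\mathcal W_\chi$.

**Gaussian tail.** We use two standard facts about a subset $W$ of the Euclidean unit ball (Boucheron et al., 2013, Chapters 5 and 13). Let $M=\mathbb E\sup_{w\in W}w^\top g$.

- Dudley's bound states that $M\le C\int_0^\infty\sqrt{\ln N(W,s)}\,ds$, where $N(W,s)$ is the covering number at radius $s$.
- Gaussian concentration states that $\mathbb P[\sup_{w\in W}w^\top g\ge M+s]\le e^{-s^2/2}$ for $s\ge0$.

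If $\rho^2<\ln K$, then $K^{3/2}e^{-\rho^2/2}\ge1$ and the theorem is trivial. Otherwise take $\eta=\rho^{-2}$, so that $\ln(K/\eta)\le2\rho^2$. By (13), $\mathcal W_\chi$ is a union of at most $CK^{3/2}\rho^{30}$ pieces of radius $\eta$. On each piece, Dudley's bound and (13) give
$$M\le C\int_0^\eta\sqrt{\ln(K/s)}\,ds\le C\eta\sqrt{\ln(K/\eta)}\le C/\rho.$$
So the supremum over a piece reaches $\rho$ with probability at most
$$\exp\big(-\tfrac12\max(\rho-C/\rho,0)^2\big)\le Ce^{-\rho^2/2}.$$

Sum over the pieces and over $\chi\in\{0,1\}$. Passing to the closure does not change the supremum, so (7) yields
$$P_e(f)\le CK^{3/2}\rho^{30}e^{-\rho^2/2}.$$
Since $K\le C\ln d$ in the original dimension $d\ge2$, this completes the proof of Theorem 2. ∎
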